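# Byzantine-robust distributed sparse learning with replicated data: what each extra copy is worth

Claude

*Autonomous unpublished manuscript*

**Abstract** When $m$ machines hold disjoint samples of size $n$ and a fraction $\alpha$ of them is Byzantine, the estimation error has a floor of order $\alpha/\sqrt n$ that more machines cannot lower. We determine how this floor falls when each observation may be stored on $r$ machines. Storage is uncoded, the placement does not depend on the data values, and the adversary sees both the placement and the data. Our main tool is a two-point lower bound that holds for every placement, every protocol and every pair of distributions. For Gaussian sparse regression with fixed $r$, small $\alpha$ and large $n$, it shows, together with a matching construction, that the floor is $\alpha^{(r+1)/2}/\sqrt n$ up to a factor $\sqrt{\log(1/\alpha)}$. Given a pilot estimator and regularity conditions, a polynomial-time method attains this floor in the sup-norm, up to logarithmic factors, and recovers the support for smooth and non-smooth Lipschitz losses. Finally, for a Gaussian mean with fixed $\alpha<1/2$ and $n\gg m\log^5m$, we find the exact price of robustness under a storage budget: asymptotically, it divides the total sample size by $\log m/\log\{1/(2\alpha)\}$.

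**Keywords** Byzantine robustness · Data replication · *M*-estimation · Minimax lower bound · Support recovery

## 1 Introduction

Large data sets are commonly analysed by many worker machines that report to one master. Some workers may break down or be taken over, and then send arbitrary messages. Such faults are called Byzantine (Lamport et al. 1982). A basic statistical question is how many of them a system can absorb while remaining as accurate as a fault-free one.

Tu et al. (2023) study this question for sparse *M*-estimation in the linear model

$$Y=\boldsymbol X^{\mathrm T}\boldsymbol\beta^*+\epsilon, \tag{1}$$

where $\epsilon$ is independent of $\boldsymbol X\in\mathbb R^p$ and $\boldsymbol\beta^*$ has at most $s$ nonzero entries. Each of $m$ workers holds $n$ observations, and $f=\alpha m$ workers are Byzantine. Their SLARD method has coordinate-wise error of order

$$\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log n}{mn}},$$

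and it recovers the support when the nonzero coefficients exceed this level. It therefore matches the fault-free Lasso only while $f$ is at most about $\sqrt m$. Recent refinements (Wang et al. 2026) retain the first term. It cannot be removed in that setting, as Yin et al. (2018) show for a Gaussian mean and Qiao and Valiant (2018) for discrete distributions.

These lower bounds use the assumption that every observation is stored on exactly one machine. Storage systems usually keep several copies, and copies can be compared. We ask for the best accuracy attainable with $r$ copies, over all ways of placing them.

Redundancy has been studied mainly as a way to recover gradients. DRACO (Chen et al. 2018) recovers their exact sum from $2f+1$ copies. Interaction and some computation at the master reduce this to $f+1$ (Hofmeister et al. 2023; see also arXiv:2612.48108). For small odd $r$, DETOX (Rajput et al. 2019) takes majority votes in random groups. It loses a fraction of order $\alpha^{(r+1)/2}$ of the groups, and almost none when $r$ is logarithmic, provided that the faulty set is chosen without knowledge of the groups. An adversary who knows the groups captures a fraction of order $\alpha$. Against an informed adversary, ByzShield uses expanders, while Aspis assigns a batch to every $r$-subset of workers and loses a fraction of order $(2\alpha)^r$ of the batches (Konstantinidis and Ramamoorthy 2021, 2022). These works analyse particular schemes. For $r\ge2$, we know of no earlier lower bound on the statistical error caused by faults that applies to all placements.

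In this paper we prove such a bound and show that it is nearly attained. Workers store raw observations, the placement is independent of their values, and the adversary knows both. With $N$ distinct observations, the governing quantity is

$$\kappa_r=f(2\alpha)^r=\tfrac12m(2\alpha)^{r+1}. \tag{2}$$

Our results are as follows.

- **A model-free lower bound.** No placement and no protocol can distinguish two laws whose squared Hellinger distance is much smaller than $\kappa_r/(r^4N)$ (Theorem 1). For fixed $r$ and nearly bounded likelihood ratios, an analogous bound holds, up to logarithms, even when the faulty set is chosen before the data are drawn (Theorem 2).
- **The rate for sparse regression.** For Gaussian design and noise, fixed $r$, small $\alpha$ and large local storage $n=rN/m$, the floor is $\alpha^{(r+1)/2}/\sqrt n$ up to a factor $\sqrt{\log(1/\alpha)}$ (Theorem 3). Each extra copy is thus worth a factor $\sqrt\alpha$.
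- **An efficient method.** Under regularity conditions and given a pilot estimator, a polynomial-time method reaches this floor in the sup-norm, up to logarithms, for smooth and non-smooth Lipschitz losses. It also recovers the support (Theorem 4).
- **An exact constant.** Suppose that the only constraint is that each machine stores $n$ observations, with $f^2\log^5m=o(mn)$. For a Gaussian mean, the optimal asymptotic efficiency is $1/\lfloor x\rfloor$, where $x=\log m/\log\{1/(2\alpha)\}$. This holds when $\alpha$ stays away from $1/2$ and $x$ diverges or has a non-integer limit (Theorem 5).

The main new idea is the coupling behind the lower bound. The adversary can rewrite only those observations whose holders it all controls or discredits, which is typically a tiny fraction. Yet the rewritten sample must have exactly the law of an i.i.d. sample from another distribution. We achieve this by giving each holder its own share of the noise and visiting the workers one at a time. Each worker either absorbs the current discrepancy into its share or, with small probability, amplifies it and passes it on.

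### 1.1 Paper organization and notations

Section 2 describes the storage model and the methods. Section 3 states the theoretical results, and Sect. 4 concludes. The proofs are in the Appendix. The paper contains no experiments.

We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual vector norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. The standard normal density and distribution function are $\phi$ and $\Phi$. For laws $P,Q$, let $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $d_{TV}\le d_H$ be the total variation distance. Throughout, $1\le f<m/2$, $1\le r\le m$, and

$$\alpha=f/m,\qquad q=(2\alpha)^r,\qquad L=\log(e/\alpha).$$

Constants $c,C$ are absolute unless stated otherwise.

## 2 Proposed methods

### 2.1 Replicated storage

There are $N$ i.i.d. observations. A *placement with $r$ copies* assigns to observation $i$ a set $\mathcal A_i\subseteq\{1,\dots,m\}$ of at most $r$ holders. It may be random, but it is independent of the data. As in Tu et al. (2023), the master is never corrupted, and it holds $n_0\le rN/m$ further observations.

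A *protocol* is any randomized interactive procedure, with no limit on communication or computation. The adversary sees the placement and all the data. It then selects at most $f$ workers and controls their messages.

### 2.2 Placement and decoding

Fix an integer $D\ge1$. Draw $D$ independent random permutations of the workers, and cut each into $\lfloor m/r\rfloor$ consecutive groups of size $r$, ignoring any remainder. This gives $M=D\lfloor m/r\rfloor$ groups. Each group receives its own batch of $k=\lfloor N/M\rfloor$ observations, which all its members store. A worker then holds at most $D$ batches and at most $N/\lfloor m/r\rfloor$ observations.

To obtain a statistic of each batch, the master asks all of its holders and decodes as follows. While two remaining workers disagree about a common batch, it discards both. Each batch is then given the value reported by its remaining holders, or zero if none remains. Discarding pairs in dispute is a standard device in secure computation (Hirt et al. 2000).

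**Lemma 1** *Let $F=\lceil2Mq+3fL\rceil$. With probability at least $1-e^{-fL}$, no set of $2f$ workers contains more than $F$ of the groups. For such a placement, at most $F$ decoded values are wrong, whatever the adversary does.*

From now on we fix a placement with this property.

**Remark 1** The fraction $q$ is the one found in Aspis. What matters statistically is the number of batches. A wrong batch can move a robust average by about $1/(M\sqrt k)$, so the total bias is about $(Mq+fL)/\sqrt{MN}$. This is smallest for $M\asymp fL/q$, where it is of order $\sqrt{\kappa_rL/N}$.

We say that the placement has *target size* $M^*$ if $M$ is the largest multiple of $\lfloor m/r\rfloor$ not exceeding $M^*$.

### 2.3 Sparse *M*-estimation

Let $\mathcal L$ be a convex loss with subgradient $\psi$. The score of batch $l$ is

$$\boldsymbol g_l(\boldsymbol\beta)=\frac1k\sum_{i\in\text{batch }l}\boldsymbol X_i\,\psi(Y_i-\boldsymbol X_i^{\mathrm T}\boldsymbol\beta).$$

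Let $\mathrm{trim}_F$ be the coordinate-wise mean after the $F$ largest and $F$ smallest values have been removed. Following SLARD, the master takes approximate Newton steps with a matrix $\boldsymbol A$ computed from its own data. We write the step in the form of Candès and Tao (2007). The constant $K$ and the levels $\lambda_t$ are specified in Sect. 3.3.

> **Algorithm 1** Sparse *M*-estimation from replicated data
>
> **Input:** a placement of target size $\min(N,fL/q)$, and a pilot $(\widehat{\boldsymbol\beta}^{(0)},\boldsymbol A)$.
>
> For $t=1,\dots,T$:
>
> 1. The master broadcasts $\widehat{\boldsymbol\beta}^{(t-1)}$. Each worker returns $\boldsymbol g_l(\widehat{\boldsymbol\beta}^{(t-1)})$ for each of its batches.
> 2. The master decodes the reports and applies $\mathrm{trim}_F$, obtaining $\widehat{\boldsymbol g}$.
> 3. It minimizes $|\boldsymbol\beta|_1$ subject to $|\boldsymbol A(\boldsymbol\beta-\widehat{\boldsymbol\beta}^{(t-1)})-\widehat{\boldsymbol g}|_\infty\le\lambda_t$.
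> 4. It sets to zero the entries of absolute value at most $4K^2\lambda_t$, obtaining $\widehat{\boldsymbol\beta}^{(t)}$.
>
> **Output:** $\widehat{\boldsymbol\beta}^{(T)}$.

**Remark 2** Step 3 is a linear program. In each round a worker sends at most $D\le rL(2\alpha)^{1-r}$ vectors, where SLARD sends one. This bound depends only on $r$ and $\alpha$, but it is large when $r$ is large or $\alpha$ is small.

## 3 Theoretical properties

### 3.1 Lower bounds for arbitrary placements

Consider testing whether the observations have law $P$ or law $Q$. The *total error* of a protocol is the sum of its two error probabilities, each under the worst adversary.

**Theorem 1** *For any laws $P,Q$, any placement with $r$ copies and any protocol, the total error is at least*

$$1-\sqrt{n_0}\,d_H-\min\left\{\sqrt N\,d_H,\ \ \frac{rN\,d_{TV}}{2f},\ \ \frac{32r^2}{f}+33r^2\sqrt{\frac{Nd_H^2}{\kappa_r}}\right\}. \tag{3}$$

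The first two entries of the minimum are elementary, and the third is the new one. The loads of the workers need not be balanced. In the attack, the faulty workers simply follow the protocol on altered data.

Theorem 1 lets the faulty set depend on the data, whereas Tu et al. (2023) fix it in advance. The next result shows that this does not affect the exponent.

**Theorem 2** *Suppose that $|\log(dP/dQ)|\le\omega\le1/2$ outside a set of probability at most $1/(100N)$ under each law, and that*

$$N\omega^2\le c^r\kappa_r/\log(em)$$

*for a sufficiently small $c>0$. Then, for any placement with $r$ copies and any protocol, the total error is at least $0.95-\sqrt{n_0}\,d_H$. This holds even if the faulty set must be chosen before the data are drawn.*

### 3.2 Minimax rate for sparse regression

We use the following condition, where $c_0$ is a sufficiently small constant:

$$N\ge m,\qquad q\le c_0,\qquad fL\le c_0N. \tag{4}$$

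In model (1), let $\boldsymbol X\sim\mathcal N(\boldsymbol0,\boldsymbol I_p)$ and $\epsilon\sim\mathcal N(0,1)$. Let $\mathcal R_r$ be the infimum of those $t$ for which some placement with $r$ copies and some protocol satisfy $\mathbb P(|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_2>t)\le1/4$ for every $s$-sparse $\boldsymbol\beta^*$ and every adversary.

**Theorem 3** *Assume (4), $1\le s\le p/2$, and $\nu:=s\log(ep/s)\le c_0N$. Then*

$$c\left(\sqrt{\frac\nu N}+\frac1{r^2}\sqrt{\frac{\kappa_r}N}+\frac f{rN}\right)\le\mathcal R_r\le C\left(\sqrt{\frac\nu N}+\sqrt{\frac{L\kappa_r}N}+\frac{Lf}N\right).$$

Put $n=rN/m$. Then $\sqrt{\kappa_r/N}=\sqrt{r/2}\,(2\alpha)^{(r+1)/2}/\sqrt n$, and in the upper bound the second term dominates the third once $n\ge rL(2\alpha)^{1-r}$.

Suppose now that $r$ is fixed and $N\ge m^2$. Up to a logarithmic factor, the fault-free rate $\sqrt{\nu/N}$ is attainable if and only if $f\lesssim(m^r\nu)^{1/(r+1)}$. When $\nu$ is polylogarithmic in $m$, this gives the following orders, up to logarithms.

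| Copies | Error floor | Faults tolerated at the fault-free rate |
|---|---|---|
| 1 | $\alpha/\sqrt n$ | $m^{1/2}$ |
| 2 | $\alpha^{3/2}/\sqrt n$ | $m^{2/3}$ |
| 3 | $\alpha^{2}/\sqrt n$ | $m^{3/4}$ |
| $r$ | $\alpha^{(r+1)/2}/\sqrt n$ | $m^{r/(r+1)}$ |

The estimator in Theorem 3 collects all the data and is not computationally efficient. We turn next to Algorithm 1.

### 3.3 Smooth and non-smooth losses

Let $S=\mathrm{supp}(\boldsymbol\beta^*)$ and $\boldsymbol\Sigma=\mathbb E\boldsymbol X\boldsymbol X^{\mathrm T}$, and let $K\ge1$ be a constant.

**Assumption A** *For every unit vector $\boldsymbol u$, $\mathbb E\exp\{(\boldsymbol u^{\mathrm T}\boldsymbol X)^2/K^2\}\le2$. Moreover, $\|\boldsymbol\Sigma^{-1}\|_\infty\le K$.*

**Assumption B** *The function $\psi$ is nondecreasing and $|\psi|\le1$. The function $h(x)=\mathbb E\psi(\epsilon+x)$ is differentiable, and both $h$ and $h'$ are $K$-Lipschitz. Moreover, $h(0)=0$ and $H_0:=h'(0)\ge1/K$.*

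**Assumption C** *For a given $\zeta>0$, the pilot satisfies $\mathrm{supp}(\widehat{\boldsymbol\beta}^{(0)})\subseteq S$,*

$$|\widehat{\boldsymbol\beta}^{(0)}-\boldsymbol\beta^*|_\infty\le\rho_0:=\zeta s^{-3/2},\qquad\|\boldsymbol A-H_0\boldsymbol\Sigma\|_{\max}\le\zeta/s.$$

The bound on $\boldsymbol\Sigma^{-1}$ takes the place of the irrepresentable condition of Tu et al. (2023), and it holds for the Toeplitz design of their experiments. Assumption B covers the absolute and rescaled Huber losses with, for example, Gaussian or Cauchy noise. Assumption C plays the role of their conditions on the initial estimator. Their choice of $\boldsymbol A$ is an estimate of $H_0$ times the master's sample covariance matrix.

Define

$$\eta=\sqrt{\frac{\log(pN)}N}+L\sqrt{\frac{r\kappa_r}N}+\frac{rL^2f}N.$$

**Theorem 4** *There are constants $c_1,C_1$, depending only on $K$, with the following property. Assume (4) and Assumptions A–C, with $\zeta\le c_1$ and $\eta\le c_1\rho_0$. Put $C_2=8K^2C_1$, and run Algorithm 1 with*

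$$\lambda_t=C_1(\eta+\zeta\rho_{t-1}),\qquad\rho_t=8K^2\lambda_t.$$

*With probability at least $1-1/N$, for every adversary and every $t$, we have $\mathrm{supp}(\widehat{\boldsymbol\beta}^{(t)})\subseteq S$ and*

$$|\widehat{\boldsymbol\beta}^{(t)}-\boldsymbol\beta^*|_\infty\le\rho_t\le2C_2\eta+(C_2\zeta)^t\rho_0.$$

*Consequently, the $\ell_2$ error is at most $\sqrt s\rho_t$, and the support is recovered exactly if $\min_{j\in S}|\beta_j^*|>\rho_t$.*

The convergence is geometric whether or not the loss is smooth. For fixed $r$, the limiting beta-min condition is optimal up to logarithmic factors. Indeed, the proof of Theorem 3 shows that in the Gaussian model no method can detect a single coefficient of size $c\{N^{-1/2}+r^{-2}\sqrt{\kappa_r/N}+f/(rN)\}$.

**Remark 3** Fix any $\alpha<1/2$, and let each worker have room for $n\ge m\log^2m$ observations. Take $r=\lceil\log m/\log\{1/(2\alpha)\}\rceil$ and $N=n\lfloor m/r\rfloor$. Then $\kappa_r\le1$ and

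$$\eta=O\Big(\sqrt{\log m\,\log(pN)/(mn)}\Big).$$

On the same machines, disjoint storage cannot improve on $\alpha/\sqrt n$. For large $m$ it can therefore pay to discard most of the data and duplicate the rest.

### 3.4 The exact price under a storage budget

We finally show that the factor $\log m$ just paid is unavoidable, and we identify its constant. Let the observations be $\mathcal N(\theta,1)$. Any number of them may be used, each with its own number of copies. The only constraint is that no machine, including the master, stores more than $n$.

We use the criterion of Huber (1968). For $\gamma\in(0,1/2)$, let $w_\gamma$ be the infimum of those $w$ for which some placement and protocol satisfy

$$\mathbb P(\widehat\theta>\theta+w)\le\gamma\quad\text{and}\quad\mathbb P(\widehat\theta<\theta-w)\le\gamma$$

for every $\theta$ and every adversary. Without faults, $w_\gamma\sim z_\gamma/\sqrt{mn}$, where $z_\gamma=\Phi^{-1}(1-\gamma)$.

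**Theorem 5** *Let $m,n\to\infty$ with $\limsup\alpha<1/2$ and $f^2\log^5m=o(mn)$. Suppose that $x=\log m/\log\{1/(2\alpha)\}$ tends to infinity or to a non-integer limit. Then*

$$w_\gamma=(1+o(1))\,z_\gamma\sqrt{\frac{\lfloor x\rfloor}{mn}}.$$

The optimal efficiency is thus a staircase. It drops from $1$ to $1/2$ at $f=m^{1/2}$, to $1/3$ at $f=m^{2/3}$, and so on. Mixing different numbers of copies does not smooth the steps.

## 4 Concluding remarks

The floor $\alpha/\sqrt n$ of Byzantine-robust learning is the first member of the sequence $\alpha^{(r+1)/2}/\sqrt n$, and no arrangement of $r$ copies improves the exponent. Our lower bounds concern raw observations placed without regard to their values. They do not apply to encoded storage, as in Data et al. (2021).

Two questions remain open. The first is whether the factors of $L$ and $r$ separating the two sides of Theorem 3 can be removed. The second is whether the same accuracy is possible when each worker sends only one vector per round.

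## Appendix A: Proofs of the lower bounds

We condition on the placement and ignore observations that are stored nowhere. Call two data sets *confusable* if they agree on the master's observations and some set $\mathcal W$ of at most $2f$ workers contains all holders of all observations on which they differ.

**Lemma 2** *Suppose that i.i.d. data sets $\mathcal D$ from $P$ and $\mathcal D'$ from $Q$ can be coupled so that they are confusable with probability $\pi$. Then every protocol has total error at least $\pi$.*

*Proof* The adversary sees the true data set and draws the other one from the coupling. If the two are not confusable, it does nothing. Otherwise it splits $\mathcal W$, by a fixed rule, into sets $\mathcal W_1,\mathcal W_2$ of size at most $f$.

Under $P$ it makes the workers in $\mathcal W_1$ follow the protocol on $\mathcal D'$. Under $Q$ it makes the workers in $\mathcal W_2$ follow the protocol on $\mathcal D$. In both cases $\mathcal W_1$ uses $\mathcal D'$, $\mathcal W_2$ uses $\mathcal D$, and every other machine holds only observations on which the two agree. With the same protocol randomness the outputs coincide, so one of them is wrong. ∎

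### A.1 The coupling

The next lemma shifts a Gaussian by moving it rarely and by a bounded amount. The decomposition into uniform layers is borrowed from Wilson (2000).

**Lemma 3** *For $a\in(0,1]$ and $\tau>0$, there are random variables $(W,\xi)$ such that*

$$W\sim\mathcal N(0,1),\qquad W+\tau\xi\sim\mathcal N(\tau,1),\qquad\mathbb E\xi^2\le1/a,\qquad\mathbb P(\xi\ne0)\le a+\tau/2.$$

*Proof* Draw a uniform point under the graph of $\phi$, and let $W$ be its abscissa. Given its height, $W$ is uniform on an interval of some length $\Lambda$. The density of the height at any level equals the length of the interval at that level. Hence $\mathbb E(1/\Lambda)=\phi(0)<1/2$.

Given $\Lambda$, put $J=\lceil a\Lambda/\tau\rceil$. If $J\tau\ge\Lambda$, set $\xi=1$. Otherwise cut the interval into $J$ equal cells. Set $\xi=\Lambda/(J\tau)$ if $W$ lies in the leftmost segment of length $\tau$ of its cell, and $\xi=0$ if not. The map $W\mapsto W+\tau\xi$ then moves each such segment onto the next one, and the last segment to just beyond the right endpoint.

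In both cases $W+\tau\xi$ is uniform on the interval shifted by $\tau$. So its law is $\mathcal N(\tau,1)$, and $\mathbb E\xi=1$. Since $0\le\xi\le1/a$, we get $\mathbb E\xi^2\le1/a$. Finally, $\mathbb P(\xi\ne0\mid\Lambda)\le J\tau/\Lambda\le a+\tau/\Lambda$. ∎

**Lemma 4** *For any placement with $r$ copies and any $\boldsymbol v\in\mathbb R^N$, there are $\boldsymbol Z\sim\mathcal N(\boldsymbol0,\boldsymbol I)$, $\boldsymbol Z'\sim\mathcal N(\boldsymbol v,\boldsymbol I)$ and a random set $\mathcal W$ of workers such that $Z_i=Z_i'$ unless $\mathcal A_i\subseteq\mathcal W$, and*

$$\mathbb P\Big(|\mathcal W|>2f-\frac f{2r}\Big)\le\frac{32r^2}f+\frac{4r^2|\boldsymbol v|_2}{\sqrt{\kappa_r}}.$$

*Proof* Let $a=2\alpha\{1-1/(2r)\}$, $r_i=|\mathcal A_i|$ and $I_j=\{i:j\in\mathcal A_i\}$.

*Construction.* Start from the discrepancy $\boldsymbol d^{(0)}=\boldsymbol v$. For $j=1,\dots,m$ in turn, put

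$$\boldsymbol w_j=\big(\sqrt{r_i}\,d_i^{(j-1)}\big)_{i\in I_j}.$$

Conditionally on the earlier steps, draw $(W,\xi_j)$ from Lemma 3 with $\tau=|\boldsymbol w_j|_2$. Let $\boldsymbol U_j\in\mathbb R^{I_j}$ have component $W$ along $\boldsymbol w_j$ and independent standard Gaussian components orthogonal to it. If $\boldsymbol w_j=\boldsymbol0$, take $\xi_j=0$ and $\boldsymbol U_j$ standard Gaussian. Define

$$\boldsymbol U_j'=\boldsymbol U_j+(\xi_j-1)\boldsymbol w_j,\qquad d_i^{(j)}=\begin{cases}\xi_jd_i^{(j-1)},&i\in I_j,\\ d_i^{(j-1)},&i\notin I_j.\end{cases}$$

Given the earlier steps, each of $\boldsymbol U_j$ and $\boldsymbol U_j'$ is standard Gaussian. Hence $(\boldsymbol U_j)_j$ is a family of independent standard Gaussian vectors, and so is $(\boldsymbol U_j')_j$. It follows that

$$Z_i=\frac1{\sqrt{r_i}}\sum_{j\in\mathcal A_i}U_{j,i},\qquad Z_i'=v_i+\frac1{\sqrt{r_i}}\sum_{j\in\mathcal A_i}U_{j,i}'$$

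have the required laws. Their difference telescopes:

$$Z_i'-Z_i=v_i+\sum_{j\in\mathcal A_i}\big(d_i^{(j)}-d_i^{(j-1)}\big)=v_i\prod_{j\in\mathcal A_i}\xi_j. \tag{5}$$

We may therefore take $\mathcal W=\{j:\xi_j\ne0\}$.

*Size of $\mathcal W$.* At most $r-1$ holders of observation $i$ precede a given $j\in\mathcal A_i$. Each multiplies the second moment of the discrepancy by at most $1/a$. Therefore

$$\sum_j\mathbb E|\boldsymbol w_j|_2^2\le r^2a^{1-r}|\boldsymbol v|_2^2. \tag{6}$$

Let $R=\frac12\sum_j|\boldsymbol w_j|_2$. Since $\{1-1/(2r)\}^{r-1}\ge1/2$, we have $ma^{1-r}\le4f^2/\kappa_r$. By (6) and the Cauchy–Schwarz inequality, $\mathbb ER\le rf|\boldsymbol v|_2/\sqrt{\kappa_r}$. We may assume that this is at most $f/(4r)$, since otherwise the claim is trivial.

Let $\pi_j$ be the conditional probability of $\xi_j\ne0$ given the earlier steps. By Lemma 3,

$$\sum_j\pi_j\le ma+R=2f-f/r+R.$$

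The martingale sum $|\mathcal W|-\sum_j\pi_j$ has variance at most $\mathbb E\sum_j\pi_j\le2f$. If $|\mathcal W|>2f-f/(2r)$, then either this sum or $R$ exceeds $f/(4r)$. Chebyshev's and Markov's inequalities give the two terms of the bound. ∎

### A.2 Proof of Theorem 1

A maximal coupling makes the master's data agree except with probability $\sqrt{n_0}\,d_H$. By Lemma 2, it suffices to give, for each entry of the minimum in (3), a coupling of the other observations that fails with at most that probability.

For the first entry, couple the two samples maximally. For the second, couple each observation maximally and let $\mathcal W$ consist of the holders of those that differ. Then $\mathbb E|\mathcal W|\le rNd_{TV}$, and Markov's inequality applies.

For the third entry we reduce to the Gaussian case. Let $u_+$ and $u_-$ be densities of $P\otimes Q$ and $Q\otimes P$ with respect to a common measure. Draw independent pairs $(V_i^+,V_i^-)$ from the density $(u_++u_-)/2$, and set

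$$t_i=\frac{u_+-u_-}{u_++u_-}(V_i^+,V_i^-).$$

Suppose we select $V_i^+$ with probability $(1+t_i)/2$ and $V_i^-$ otherwise. On these two events the pair has densities $u_+/2$ and $u_-/2$, so the selected point has law $P$. Selecting $V_i^+$ with probability $(1-t_i)/2$ gives law $Q$ in the same way. Moreover,

$$\mathbb Et_i^2=\frac12\int\frac{(u_+-u_-)^2}{u_++u_-}\le\int(\sqrt{u_+}-\sqrt{u_-})^2\le2d_H^2.$$

Condition on all the pairs, and call $i$ exceptional if $|t_i|>1/2$. For the other $i$, put $v_i=2\Phi^{-1}\{(1+t_i)/2\}$, so that $|v_i|\le3|t_i|$. For exceptional $i$, put $v_i=0$. Apply Lemma 4 to this $\boldsymbol v$.

For non-exceptional $i$, let $\mathcal D$ select $V_i^+$ if $Z_i<v_i/2$, and let $\mathcal D'$ select $V_i^+$ if $Z_i'<v_i/2$. These events have probabilities $(1+t_i)/2$ and $(1-t_i)/2$. For exceptional $i$, make the two selections with fresh randomness and add $\mathcal A_i$ to $\mathcal W$. Then $\mathcal D\sim P^{\otimes N}$ and $\mathcal D'\sim Q^{\otimes N}$, and they differ only at observations whose holders all lie in $\mathcal W$.

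We have $\mathbb E|\boldsymbol v|_2\le\sqrt{18N}\,d_H$, and the expected number of exceptional indices is at most $8Nd_H^2$. So the exceptional indices add more than $f/(2r)$ workers with probability at most $16r^2Nd_H^2/f$. Write $y=r^4Nd_H^2/\kappa_r$ and note that $f\ge\kappa_r$. Then

$$\mathbb P(|\mathcal W|>2f)\le32r^2/f+17\sqrt y+16y.$$

This gives the third entry when $y\le1$. For $y>1$ there is nothing to prove. ∎

### A.3 Proof of Theorem 2

Let $\ell=\log(em)$. We need a version of Lemma 3 in which the decision to move is independent of $W$.

**Lemma 5** *There is a constant $C_0$ with the following property. Let $W\sim\mathcal N(0,1)$ and $B\sim\mathrm{Bernoulli}(b)$ be independent, let $\tau>0$, and suppose that $b=1$ or $b\ge C_0\tau\sqrt\ell$. Then there is a function $\xi=\xi(W,B)\in[0,4B/b]$ such that the law of $W+\tau\xi$ is within $1/(100m)$ of $\mathcal N(\tau,1)$ in total variation.*

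*Proof* If $b=1$, take $\xi=1$. Otherwise put $R_0=10\sqrt\ell$ and

$$\Psi(y)=\Phi(y)-b^{-1}\{\Phi(y)-\Phi(y-\tau)\}.$$

Then $\Psi'(y)=\phi(y)\{1+b^{-1}(e^{\tau y-\tau^2/2}-1)\}$. For large $C_0$, we have $4\tau/b\le1$ and $\Psi'\ge\phi/2$ on $[-R_0-1,R_0+1]$. Also, for $|w|\le R_0$, the function $\phi$ stays within a factor $\sqrt2$ of $\phi(w)$ on $[w-\tau,w+4\tau/b]$. Hence

$$0\le\Phi(w)-\Psi(w)\le\sqrt2\,\tau\phi(w)/b\le\Psi(w+4\tau/b)-\Psi(w).$$

When $B=1$ and $|W|\le R_0$, we can thus define $\xi\in[0,4/b]$ by $\Psi(W+\tau\xi)=\Phi(W)$. Otherwise let $\xi=0$.

On $[-R_0+1,R_0]$, the distribution function of $W+\tau\xi$ equals $(1-b)\Phi+b\Psi=\Phi(\cdot-\tau)$. The mass of $\mathcal N(\tau,1)$ outside this interval is less than $1/(100m)$. ∎

To prove the theorem, use the pairs of Sect. A.2, but now call $i$ exceptional if $|t_i|>\omega$. The quantity $t_i$ is the hyperbolic tangent of half the difference of two log-likelihood ratios. So an exceptional index exists with probability at most $0.02$. In all cases $|v_i|\le3\omega$.

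We first choose the faulty set without looking at the data. Put $a=\alpha/100$ and $\bar d_i^{(0)}=3\omega$. For $j=1,\dots,m$, let $\bar{\boldsymbol w}_j=(\sqrt{r_i}\,\bar d_i^{(j-1)})_{i\in I_j}$ and

$$b_j=\min\{1,\ a+C_0\sqrt\ell\,|\bar{\boldsymbol w}_j|_2\}.$$

Draw $B_j\sim\mathrm{Bernoulli}(b_j)$, and multiply $\bar d_i$ by $4B_j/b_j$ for each $i\in I_j$. Let $\mathcal W=\{j:B_j=1\}$. Each multiplier has conditional second moment at most $16/a$. As in (6),

$$\mathbb E|\mathcal W|\le ma+3C_0r\sqrt{\ell m(16/a)^{r-1}N\omega^2}\le f/50.$$

The last step holds for small $c$, because $m(16/a)^{r-1}=2\cdot3200^{r-1}f^2/\kappa_r$. Thus $\mathbb P(|\mathcal W|>f)\le0.02$.

Next draw independent standard Gaussian vectors $\boldsymbol U_j$, independently of the pairs and of the $B_j$. Run the construction of Lemma 4, with $\xi_j$ now obtained from Lemma 5 applied to $B_j$ and the component of $\boldsymbol U_j$ along $\boldsymbol w_j$. By induction $|d_i^{(j)}|\le\bar d_i^{(j)}$, so Lemma 5 applies at each step.

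The resulting $\mathcal D$ has law $P^{\otimes N}$ and is independent of $\mathcal W$. Given the pairs and the earlier steps, each $\boldsymbol U_j'$ is within $1/(100m)$ of standard Gaussian. Hence the law of $\mathcal D'$ is within $0.01$ of $Q^{\otimes N}$.

Under $P$, the adversary corrupts $\mathcal W$ whenever $|\mathcal W|\le f$, and makes these workers use $\mathcal D'$. Under $Q$, it does nothing. By (5), under $P$ all workers behave as if the data were $\mathcal D'$, except with probability $0.04$. The two output laws are therefore within $0.05+\sqrt{n_0}\,d_H$ in total variation. ∎

## Appendix B: Proofs of the remaining results

### B.1 Proof of Lemma 1, and a bound for trimming

Fix a set of $2f$ workers. Groups from one permutation are sampled without replacement, and different permutations are independent. Hence any $t$ specified groups all lie in the set with probability at most $q^t$.

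Let $N'$ be the number of groups inside the set. Expanding $e^{N'}$ as a product over groups gives

$$\mathbb Ee^{N'}\le\{1+(e-1)q\}^M\le e^{2Mq}.$$

So $\mathbb P(N'>F)\le e^{-3fL}$. There are at most $e^{2fL}$ sets of size $2f$, which proves the first claim.

Every discarded pair contains a Byzantine worker. So at most $2f$ workers are Byzantine or discarded. A batch with a holder outside this set is decoded correctly. ∎

**Lemma 6** *Suppose that $\tilde y_1,\dots,\tilde y_M$ differ from $y_1,\dots,y_M$ in at most $F<M/2$ places. Then for every $\mu$,*

$$\Big|(M-2F)\{\mathrm{trim}_F(\tilde y)-\mu\}-\sum_{l=1}^M(y_l-\mu)\Big|\le\max_{|J|=2F}\Big|\sum_{l\in J}(y_l-\mu)\Big|.$$

*Proof* The order statistics satisfy $y_{(l-F)}\le\tilde y_{(l)}\le y_{(l+F)}$ for $F<l\le M-F$. So the trimmed sum lies between the sum of the $M-2F$ smallest $y_l$ and the sum of the $M-2F$ largest. ∎

### B.2 Proof of Theorem 3

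*Lower bound.* Compare $\boldsymbol\beta^*=\boldsymbol0$ with $\boldsymbol\beta^*=(\theta,0,\dots,0)^{\mathrm T}$, for which $d_{TV}\le d_H\le\theta$. Take

$$\theta=c\max\{N^{-1/2},\ f/(rN),\ r^{-2}\sqrt{\kappa_r/N}\}.$$

Since $n_0\le rN/m$ and $r,f\le m\le N$, we have $n_0\theta^2\le c^2$. If the maximum is attained by its first or second term, the corresponding entry of the minimum in (3) is at most $c$.

Suppose that it is attained by the third term. If $f\ge1000r^2$, the third entry is at most $0.032+33c$. If $f<1000r^2$, then $\kappa_r/r^4\le1000$ and the first entry is at most $32c$. So for small $c$ the total error exceeds $0.9$ in every case, and $\mathcal R_r\ge\theta/2$.

The term $\sqrt{\nu/N}$ is the classical fault-free bound for $N+n_0\le2N$ observations. It follows from Fano's inequality and a packing of sparse vectors (Raskutti et al. 2011).

*Upper bound.* Use the target size $M^*=\min\{N,\max(fL/q,\nu/c_0)\}$. Condition (4) gives $M^*\ge\lfloor m/r\rfloor$, so $M^*/2\le M\le M^*$. It follows that $F/M\le10c_0$ and $\nu/M\le2c_0$.

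The workers send their batches, and the master decodes them. It then runs a tournament in the manner of Lugosi and Mendelson (2019). Say that $\boldsymbol\beta'$ *beats* $\boldsymbol\beta$ on a batch if it has a strictly smaller residual sum of squares there. Let $\widehat{\boldsymbol\beta}$ minimize, over $s$-sparse $\boldsymbol\beta$, the largest fraction of decoded batches on which a single $s$-sparse $\boldsymbol\beta'$ beats $\boldsymbol\beta$.

For fixed supports, beating is determined by the sign of a quadratic polynomial in $2s$ parameters. By Warren (1968), $J\ge2s$ such polynomials have at most $(CJ/s)^{2s}$ sign patterns. There are at most $(ep/s)^{2s}$ pairs of supports, so these events form a class of VC dimension $O(\nu)$. By the VC inequality and Lemma 1, with probability at least $0.9$ all decoded fractions are within

$$\delta=F/M+C\sqrt{\nu/M}$$

of the corresponding probabilities.

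Let $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta^*\ne\boldsymbol0$. On a clean batch, $\boldsymbol\beta^*$ beats $\boldsymbol\beta$ with probability

$$\mathbb E\,\Phi\big(|\boldsymbol\Delta|_2\chi_k/2\big)\ge\tfrac12+c\min(1,\sqrt k|\boldsymbol\Delta|_2),$$

where $\chi_k^2$ is chi-squared with $k$ degrees of freedom. In particular, no vector beats $\boldsymbol\beta^*$ with probability above $1/2$. Comparing the criterion at $\widehat{\boldsymbol\beta}$ and at $\boldsymbol\beta^*$ gives

$$c\min(1,\sqrt k|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_2)\le2\delta.$$

For small $c_0$ we have $2\delta<c$. Since $k\ge N/(2M)$,

$$|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_2\le C\Big(q\sqrt{\frac MN}+\frac{fL}{\sqrt{MN}}+\sqrt{\frac\nu N}\Big).$$

Substituting $\frac12\min(N,fL/q)\le M\le fL/q+\nu/c_0$ finishes the proof. ∎

### B.3 Proof of Theorem 4

In this subsection, constants may depend on $K$. Write $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta^*$ and $\boldsymbol G(\boldsymbol\beta)=\mathbb E\{\boldsymbol Xh(-\boldsymbol X^{\mathrm T}\boldsymbol\Delta)\}$, which is the mean of the score. Assumptions A and B give

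$$|\boldsymbol G(\boldsymbol\beta)+H_0\boldsymbol\Sigma\boldsymbol\Delta|_\infty\le C|\boldsymbol\Delta|_2^2. \tag{7}$$

Let $\Theta=\{\boldsymbol\beta:\mathrm{supp}(\boldsymbol\beta)\subseteq S,\ |\boldsymbol\Delta|_2\le1/s\}$. The hypotheses imply $s\eta\le1$, and hence $s\le N$.

*Step 1: a uniform bound for clean scores.* We claim that for a fixed set $I$ of at most $N$ observations and any $u\ge\log(pN)$, with probability at least $1-e^{-u}$,

$$\sup_{\boldsymbol\beta\in\Theta}\Big|\sum_{i\in I}\{\boldsymbol X_i\psi(Y_i-\boldsymbol X_i^{\mathrm T}\boldsymbol\beta)-\boldsymbol G(\boldsymbol\beta)\}\Big|_\infty\le C\big(\sqrt{|I|u}+u+s\log N\big). \tag{8}$$

At $\boldsymbol\beta^*$ the summands are centred and sub-Gaussian, which gives the bound $C\sqrt{|I|u}$.

Take an $N^{-2}$-net of $\Theta$ in $\ell_2$ with at most $(3N^2)^s$ points, and put $u'=C(u+s\log N)$. By monotonicity, $|\psi(\epsilon-\boldsymbol X^{\mathrm T}\boldsymbol\Delta)-\psi(\epsilon)|$ has conditional mean at most $K|\boldsymbol X^{\mathrm T}\boldsymbol\Delta|$ given $\boldsymbol X$. It is also at most $2$. So for every integer $d\ge1$,

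$$\mathbb E\big|X_j\{\psi(\epsilon-\boldsymbol X^{\mathrm T}\boldsymbol\Delta)-\psi(\epsilon)\}\big|^d\le C^dd!\,|\boldsymbol\Delta|_2\le C^dd!/s.$$

By Bernstein's inequality and a union bound over $j$ and the net, the centred sums of these increments are at most $C(\sqrt{|I|u'/s}+u')$. Note that $u'/s\le Cu$.

It remains to pass from a net point $\boldsymbol\beta'$ to the points within $N^{-2}$ of it. This changes the $j$-th coordinate of a score by at most

$$|X_j|\big\{\psi(Y-\boldsymbol X^{\mathrm T}\boldsymbol\beta'+N^{-2}|\boldsymbol X_S|_2)-\psi(Y-\boldsymbol X^{\mathrm T}\boldsymbol\beta'-N^{-2}|\boldsymbol X_S|_2)\big\}.$$

By the same argument, the $d$-th moment of this variable is at most $C^dd!/N$. Another application of Bernstein's inequality bounds its sum over $I$ by $Cu'$, for all $j$ and all net points. The mean of that sum is at most $C$. This proves (8).

*Step 2: the aggregated score.* For our target size, (4) gives

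$$3fL\le F\le6fL,\qquad F\le M/4,\qquad k\le2\max\{1,Nq/(fL)\}.$$

Also $\log\{eM/(2F)\}\le\log(1/q)\le rL$. So there are at most $\exp(12rfL^2)$ sets of $2F$ batches.

Apply (8) to the union of all batches with $u=2\log(pN)$, and to each union of $2F$ batches with $u=2\log(pN)+12rfL^2$. All these bounds hold together with probability at least $1-1/N$. We have $k(M-2F)\ge N/4$. By Lemmas 1 and 6, for every $\boldsymbol\beta\in\Theta$ and every adversary,

$$|\widehat{\boldsymbol g}-\boldsymbol G(\boldsymbol\beta)|_\infty\le\frac CN\Big\{\sqrt{N\log(pN)}+s\log(pN)+fL^{3/2}\sqrt{rk}+rfL^2\Big\}\le C\eta. \tag{9}$$

*Step 3: contraction.* Suppose that $\boldsymbol\beta=\widehat{\boldsymbol\beta}^{(t-1)}$ is supported in $S$ and that $|\boldsymbol\Delta|_\infty\le\rho_{t-1}\le\rho_0$. Then $\boldsymbol\beta\in\Theta$, $|\boldsymbol\Delta|_1\le s\rho_{t-1}$ and $|\boldsymbol\Delta|_2^2\le\zeta\rho_{t-1}$. By (7), (9) and Assumption C,

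$$|\boldsymbol A(\boldsymbol\beta^*-\boldsymbol\beta)-\widehat{\boldsymbol g}|_\infty\le C(\eta+\zeta\rho_{t-1})\le\lambda_t$$

for large $C_1$. So $\boldsymbol\beta^*$ is feasible for the linear program.

Let $\boldsymbol\delta$ be the solution minus $\boldsymbol\beta^*$. Feasibility gives $|\boldsymbol A\boldsymbol\delta|_\infty\le2\lambda_t$, and minimality gives $|\boldsymbol\delta|_1\le2|\boldsymbol\delta_S|_1\le2s|\boldsymbol\delta|_\infty$. Therefore

$$|\boldsymbol\delta|_\infty\le K^2|H_0\boldsymbol\Sigma\boldsymbol\delta|_\infty\le K^2(2\lambda_t+2\zeta|\boldsymbol\delta|_\infty).$$

For $\zeta\le1/(4K^2)$, this yields $|\boldsymbol\delta|_\infty\le4K^2\lambda_t$. Thresholding then removes every entry outside $S$ and leaves an error of at most $8K^2\lambda_t=\rho_t$.

Finally, $\rho_t=C_2(\eta+\zeta\rho_{t-1})$. For $c_1\le1/(2C_2)$ this is at most $\rho_0$, so the induction continues. Solving the recursion gives the stated bound. ∎

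### B.4 Proof of Theorem 5

We have $1<x=O(\log m)$ and $\kappa_r=\frac12m^{1-(r+1)/x}$. Fix a small $\delta>0$, and put

$$r_-=\lfloor(1-\delta)x\rfloor-1,\qquad r_+=\lfloor(1+\delta)x\rfloor.$$

Then $\kappa_{r_-}\ge m^\delta/2$ and $\kappa_{r_+}\le m^{-\delta}/2$. By the assumption on $x$, for small $\delta$ we eventually have $r_-\ge0$, and both $(r_-+1)/\lfloor x\rfloor$ and $r_+/\lfloor x\rfloor$ have limits in $[1-\delta,1+\delta]$. It thus suffices to prove the lower bound with $r_-+1$, and the upper bound with $r_+$, in place of $\lfloor x\rfloor$.

*Lower bound.* Call an observation *heavy* if it is stored on the master or on more than $r_-$ workers, and *light* otherwise. The storage budget allows at most

$$N_+=\frac{mn}{r_-+1}+n=(1+o(1))\frac{mn}{r_-+1}$$

heavy observations and at most $mn$ light ones. Fix $0<z<z_\gamma$, and compare the means $0$ and $\theta=2z/\sqrt{N_+}$.

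A maximal coupling makes all heavy observations agree with probability at least $2\Phi(-z)>2\gamma$. If there are light observations, couple them independently of the heavy ones by Lemma 4 with $r=r_-$. Here $|\boldsymbol v|_2^2\le mn\theta^2=O(\log m)$ and $f\ge\kappa_{r_-}\ge m^\delta/2$, so the failure probability is $o(1)$.

By Lemma 2, the test that compares $\widehat\theta$ with $\theta/2$ eventually has total error greater than $2\gamma$. Hence $w_\gamma\ge\theta/2=z/\sqrt{N_+}$. Now let $z\uparrow z_\gamma$.

*Upper bound.* Use the placement of Sect. 2.2 with

$$r=r_+,\qquad D=\lceil rf^2\log^4m/m\rceil,\qquad k=\lfloor n/D\rfloor.$$

No worker stores more than $n$ observations. The hypotheses give $D=o(n)$, so $kM=(1-o(1))mn/r_+$.

We have $\frac12f^2\log^4m\le M\le m+f^2\log^4m$. Since $mq^2\le2\kappa_r$ and $fq=\kappa_r$,

$$F^2/M\le C(Mq^2+f^2L^2/M)=O(\log^{-2}m).$$

Let $\widehat\theta$ be $\mathrm{trim}_F$ of the decoded batch means. Let $Z_1,\dots,Z_M$ be the clean batch means, centred and standardized, which are independent $\mathcal N(0,1)$ variables. By Lemmas 1 and 6, for every adversary,

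$$\Big|\Big(1-\frac{2F}M\Big)\sqrt{kM}\,(\widehat\theta-\theta)-\frac1{\sqrt M}\sum_lZ_l\Big|\le\frac{2F}{\sqrt M}\max_l|Z_l|.$$

The right side is $O_{\mathbb P}(\log^{-1/2}m)$. So $\sqrt{kM}(\widehat\theta-\theta)$ converges in law to $\mathcal N(0,1)$, uniformly over $\theta$ and the adversary. This gives $w_\gamma\le(1+o(1))z_\gamma\sqrt{r_+/(mn)}$. Letting $\delta\downarrow0$ completes the proof. ∎

## References

*A unifying perspective on Byzantine-resilient gradient coding.* arXiv:2612.48108.

Candès, E., & Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics, 35*(6), 2313–2351.

Chen, L., Wang, H., Charles, Z., & Papailiopoulos, D. (2018). DRACO: Byzantine-resilient distributed training via redundant gradients. In *International Conference on Machine Learning*.

Data, D., Song, L., & Diggavi, S. (2021). Data encoding for Byzantine-resilient distributed optimization. *IEEE Transactions on Information Theory, 67*(2), 1117–1140.

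Hirt, M., Maurer, U., & Przydatek, B. (2000). Efficient secure multi-party computation. In *ASIACRYPT*.

Hofmeister, C., Maßny, L., Yaakobi, E., & Bitar, R. (2023). Trading communication for computation in Byzantine-resilient gradient coding. In *IEEE International Symposium on Information Theory*.

Huber, P. J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 10*, 269–278.

Konstantinidis, K., & Ramamoorthy, A. (2021). ByzShield: An efficient and robust system for distributed training. In *Proceedings of Machine Learning and Systems*.

Konstantinidis, K., & Ramamoorthy, A. (2022). Aspis: Robust detection for distributed learning. In *IEEE International Symposium on Information Theory*.

Lamport, L., Shostak, R., & Pease, M. (1982). The Byzantine generals problem. *ACM Transactions on Programming Languages and Systems, 4*(3), 382–401.

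Lugosi, G., & Mendelson, S. (2019). Regularization, sparse recovery, and median-of-means tournaments. *Bernoulli, 25*(3), 2075–2106.

Qiao, M., & Valiant, G. (2018). Learning discrete distributions from untrusted batches. In *Innovations in Theoretical Computer Science*.

Rajput, S., Wang, H., Charles, Z., & Papailiopoulos, D. (2019). DETOX: A redundancy-based framework for faster and more robust gradient aggregation. In *Advances in Neural Information Processing Systems*.

Raskutti, G., Wainwright, M. J., & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory, 57*(10), 6976–6994.

Tu, J., Liu, W., & Mao, X. (2023). Byzantine-robust distributed sparse learning for *M*-estimation. *Machine Learning, 112*, 3773–3804.

Wang, Y., Zhang, L., & Li, K. (2026). Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283.

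Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society, 133*, 167–178.

Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Institute Communications, Vol. 26.

Yin, D., Chen, Y., Ramchandran, K., & Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. In *International Conference on Machine Learning*.
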